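# Quadratic Lower Bounds for Exact Rational Computation of Naive Bayes Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of multinomial data depends on a rational number, the normalizing sum or *regret* of the Normalized Maximum Likelihood (NML) distribution. Kontkanen, Buntine, Myllymäki, Rissanen and Tirri (2003) gave an exact recursion for the regret that is quadratic in the sample size $N$. For one variable, a linear-time method was found later. We show that for Naive Bayes the exact answer itself has quadratic length.

With two classes and $m\ge2$ attributes of fixed cardinalities, the logarithm of the reduced denominator is $\Theta(mN^2)$ for every large $N$. It is within any fixed relative error of $\frac{\pi^2}{12}(m-1)N^2$ for all but $O(\log X)$ sample sizes between $X$ and $2X$. For any fixed larger number of classes, the quadratic order holds for most $N$. Up to logarithmic factors, the bit complexity is $mN^2$ for one exact two-class regret, and $mN^3$ for the table of exact regrets up to size $N$ with two or more classes. These results concern exact values and do not restrict fixed-precision approximation.

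## 1 INTRODUCTION

The Minimum Description Length (MDL) principle judges a model class by how well it compresses the observed data. Its modern form measures compression with the Normalized Maximum Likelihood (NML) code (Shtarkov, 1987; Rissanen, 1996), and the resulting code length is called the *stochastic complexity*. For fully observed multinomial data, the maximized likelihood is easy to find. The work lies in the normalizing sum, which ranges over all data sets of the given size.

Kontkanen et al. (2003) showed that this sum can be evaluated exactly in polynomial time for a single multinomial variable and for the Naive Bayes model class. For $N$ observations of a $K$-valued variable, their recursion takes $O(N^2\log K)$ steps. Its Naive Bayes version is worked out in (Kontkanen et al., 2005). The quadratic dependence on $N$ was their reason for turning to approximations.

For one variable this dependence has since been removed. Kontkanen and Myllymäki (2007) gave a linear-time algorithm, and Mononen and Myllymäki (2008) used a sum of $N+1$ terms in which each term is a simple multiple of the previous one. For Naive Bayes, Mononen and Myllymäki (2007) removed the factor $\log K$, but their method remains quadratic. Fast convolution (Koivisto, 2004; Kontkanen & Myllymäki, 2005) brings the number of arithmetic operations close to linear, but this count ignores the length of the numbers involved. We know of no published superlinear lower bound for the Naive Bayes regret. The hardness result of Koivisto (2006), for example, concerns the search for a best parent set.

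In this paper we prove that exact computation cannot avoid the quadratic cost. The one-variable regret is a fraction with $O(N\log N)$ digits. With just two classes and two binary attributes, the Naive Bayes regret has $\Theta(N^2)$ digits. The reason is that a class containing exactly $p$ observations, where $p$ is prime, puts about $(m-1)p$ factors $p$ into the denominator. The main task is to show that these factors survive the summation. Isolating a dominant term at a large prime is a classical idea, familiar from the harmonic numbers (Theisinger, 1915). Here the dominant term is multiplied by another regret, which could cancel it. We bound this cancellation using the size of that regret, and by averaging over $N$.

Section 2 reviews the regret formulas and bounds their denominators from above. Section 3 proves the lower bounds, first for two classes, then for any number of classes, and finally for the model classes obtained by nesting the Naive Bayes construction. Section 4 gives matching algorithms and the consequences for unit-cost arithmetic. Section 5 lists what remains open.

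## 2 THE REGRET AS A RATIONAL NUMBER

### 2.1 PRELIMINARIES

For a model class $\mathcal M$ and a data matrix $\mathbf x^N$ with $N$ rows, the NML distribution is

$$P_{NML}(\mathbf x^N\mid\mathcal M)=\frac{P(\mathbf x^N\mid\hat\theta(\mathbf x^N))}{R},\qquad R=\sum_{\mathbf y^N}P(\mathbf y^N\mid\hat\theta(\mathbf y^N)),$$

where $\hat\theta$ is the maximum likelihood estimator. Following Kontkanen et al. (2003), we call $R$ itself the regret. It is at least 1 and at most the number of data matrices.

Logarithms are natural, $0^0=1$, and $p$ always denotes a prime. For a rational number $x$, let $\operatorname{den}(x)$ be its denominator in lowest terms, and put

$$\ell(x)=\log\operatorname{den}(x).$$

Writing $x$ as a fraction takes at least $\ell(x)$ bits. Let $v_p(x)$ be the exponent of $p$ in $x$, which is negative when $p$ divides the denominator. We have $v_p(x+y)\ge\min\{v_p(x),v_p(y)\}$, with equality when the two exponents differ.

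We use the prime number theorem (see Hardy & Wright, 2008) and its consequence by partial summation:

$$\sum_{p\le x}\log p=x+o(x),\qquad \sum_{p\le x}p\log p=\frac{x^2}{2}+o(x^2).\tag{1}$$

The sum of $p^a\log p$ over all prime powers $p^a\le x$ is also $x^2/2+o(x^2)$.

### 2.2 THE ONE-DIMENSIONAL CASE

The regret for $h$ observations of one variable with $n\ge2$ values is

$$C_n(h)=\sum_{h_1+\dots+h_n=h}\frac{h!}{h_1!\cdots h_n!}\prod_{v=1}^n\Big(\frac{h_v}{h}\Big)^{h_v},\qquad C_n(0)=1.$$

There are $n^h$ data sequences, so

$$h^hC_n(h)\ \text{ is a positive integer not exceeding }\ (nh)^h.\tag{2}$$

In particular, $\ell(C_n(N))\le N\log N$.

We also need the following known formula (Knuth & Pittel, 1989; Mononen & Myllymäki, 2008):

$$C_n(h)=\frac{h!}{h^h}\sum_{t=0}^h\binom{h-t+n-2}{n-2}\frac{h^t}{t!}.\tag{3}$$

To obtain it, let $T=ze^T$, so that $\sum_h h^hz^h/h!=(1-T)^{-1}$. Lagrange inversion gives $h^hC_n(h)/h!=[z^h](1-T)^{-n}=[s^h]\,e^{hs}(1-s)^{1-n}$, which is (3). Reading the sum backwards, we get

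$$C_n(h)=\sum_{k=0}^h u_k,\qquad u_0=1,\qquad u_{k+1}=\frac{(n+k-1)(h-k)}{(k+1)h}\,u_k.\tag{4}$$

**Lemma 1.** *Let $p\ge n$ and $0\le h<p^2$. If $p\nmid h$, then $v_p(C_n(h))\ge0$. If $h=jp$, then $v_p(C_n(h))=-j(p-1)$.*

*Proof.* The first claim follows from (2), and the case $h=0$ is trivial. Let $h=jp$ with $1\le j<p$. In the sum in (3), the term $t=0$ equals $(h+1)\cdots(h+n-2)/(n-2)!$, which has $v_p=0$. Every other term has $v_p\ge t-v_p(t!)\ge1$. Hence $v_p(C_n(h))=v_p(h!/h^h)=j-jp$. ∎

### 2.3 THE MULTI-DIMENSIONAL CASE

The Naive Bayes model class has a class variable with $K$ values and $m$ attributes with $n_1,\dots,n_m\ge2$ values. The attributes are independent given the class, and the class labels are part of the encoded data. Equation (9) of Kontkanen et al. (2003) expresses the regret as

$$R_{K,N}=\frac{N!}{N^N}S_{K,N},\qquad S_{K,N}=\sum_{h_1+\dots+h_K=N}\ \prod_{k=1}^K w_{h_k},\qquad w_h=\frac{h^h}{h!}\prod_{i=1}^mC_{n_i}(h).\tag{5}$$

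We allow $K=1$, in which case $R_{1,N}=\prod_iC_{n_i}(N)$. For $p\ge\max_i n_i$ and indices below $p^2$, Lemma 1 gives

$$v_p(w_{jp})=-(m-1)j(p-1),\qquad v_p(w_h)\ge-\lfloor h/p\rfloor\quad\text{if }p\nmid h.\tag{6}$$

The factor $h^h/h!$ thus cancels the denominator of one attribute, and those of the other $m-1$ attributes remain.

To find a common denominator, define

$$Q_N=\prod_{p^a\le N}p^{\,p^a\lfloor N/p^a\rfloor},$$

where the product is over prime powers with $a\ge1$.

**Lemma 2.** *The number $h^h$ divides $Q_h$, and $Q_hQ_{h'}$ divides $Q_{h+h'}$. Both $\log Q_N$ and $\sum_{p\le N}p\lfloor N/p\rfloor\log p$ equal $(\pi^2/12+o(1))N^2$.*

*Proof.* Each prime power $p^a$ dividing $h$ contributes $p^h$ to $Q_h$, which proves the first claim. The second follows from $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$.

For the last claim, let $G(x)=\sum_{p^a\le x}p^a\log p$. Then $\log Q_N=\sum_{j\ge1}G(N/j)$. We have $G(x)\sim x^2/2$, and $G(x)=O(x^2)$ for all $x>0$. By dominated convergence,

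$$\frac{\log Q_N}{N^2}\longrightarrow\sum_{j\ge1}\frac1{2j^2}=\frac{\pi^2}{12}.$$

The sum over primes is treated in the same way, using (1). ∎

**Theorem 1.** *For all $K,m\ge1$, the number $N^NQ_N^{m-1}R_{K,N}=N!\,Q_N^{m-1}S_{K,N}$ is an integer. Hence, uniformly in $K$, $m$ and the $n_i$,*

$$\ell(R_{K,N})\le\Big(\frac{\pi^2}{12}+o(1)\Big)(m-1)N^2+N\log N.$$

*Proof.* By (2) and Lemma 2, $h!\,Q_h^{m-1}w_h$ is an integer. If $h_1+\dots+h_K=N$, then $\prod_kh_k!\,Q_{h_k}^{m-1}$ divides $N!\,Q_N^{m-1}$. So the latter number clears the denominator of every term of $S_{K,N}$. ∎

## 3 LOWER BOUNDS FOR THE DENOMINATOR

### 3.1 THE CONTRIBUTION OF A LARGE PRIME

If $p>N/2$, at most one class can contain $p$ observations. This lets us express the exponent of $p$ in the denominator through a regret with one class fewer.

**Lemma 3.** *Let $m\ge2$, let $K$ and all $n_i$ lie between $2$ and $N/2$, and let $N/2<p<N$. Then*

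$$v_p(\operatorname{den}R_{K,N})=\max\big\{0,\ (m-1)(p-1)-1-v_p(R_{K-1,N-p})\big\}.$$

*Proof.* Put $r=N-p$, so that $0<r<p$. In a term of $S_{K,N}$, at most one $h_k$ equals $p$. The terms in which one does add up to $Kw_pS_{K-1,r}$.

In any other term, no $h_k$ is a positive multiple of $p$, and $\sum_k\lfloor h_k/p\rfloor\le1$. By (6), such a term has $v_p\ge-1$. Since $v_p(N!/N^N)=1$,

$$R_{K,N}=\frac{N!}{N^N}Kw_pS_{K-1,r}+E,\qquad v_p(E)\ge0.$$

Both $K$ and $r!/r^r$ have $v_p=0$. The first summand therefore has exponent $1-(m-1)(p-1)+v_p(R_{K-1,r})$. If this is negative, it equals $v_p(R_{K,N})$. Otherwise $v_p(R_{K,N})\ge0$. ∎

For example, take two classes, two binary attributes and $N=4$. Since $R_{1,1}=4$, the lemma predicts exactly one factor 3 in the denominator. Direct evaluation gives

$$R_{2,4}=\frac{10609}{512}+\frac{169}{6}+\frac{1875}{128}=\frac{97591}{2^9\cdot3}.$$

### 3.2 TWO CLASSES

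When $K=2$, the smaller regret in Lemma 3 is a product of one-dimensional regrets. These are short fractions, so they can cancel only a limited amount. By (2), the positive integer

$$B_r=\prod_{i=1}^m r^rC_{n_i}(r)$$

satisfies

$$B_r\le\prod_{i=1}^m(n_ir)^r,\qquad v_p(B_r)=v_p(R_{1,r})=v_p(w_r)\quad\text{for }p>r.\tag{7}$$

**Theorem 2.** *As $N\to\infty$, uniformly in $m\ge2$ and $2\le n_i\le N/2$,*

$$\ell(R_{2,N})\ge\Big(\frac1{10}-o(1)\Big)(m-1)N^2.$$

*Proof.* Let $N/2<p<N$ and $r=N-p$. By (7), $B_r\le p^{2mr}$, so $v_p(R_{1,r})\le2mr\le4(m-1)r$. Lemma 3 now gives

$$v_p(\operatorname{den}R_{2,N})\ge(m-1)(p-2-4r)=(m-1)(5p-4N-2).\tag{8}$$

Multiply by $\log p$ and sum over $4N/5<p<N$. By (1), the result is $(m-1)\big(\frac9{10}-\frac45+o(1)\big)N^2$. ∎

Theorem 2 has no exceptional large sample sizes. If we allow a few exceptions, the constant in Theorem 1 turns out to be the right one.

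**Theorem 3.** *Fix $m\ge2$, the numbers $n_i\ge2$, and $\varepsilon>0$. As $X\to\infty$, all but $O(\log X)$ integers $N\in(X,2X]$ satisfy*

$$\left|\frac{\ell(R_{2,N})}{(m-1)N^2}-\frac{\pi^2}{12}\right|\le\varepsilon.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, fix a small $\delta>0$ and let $X$ be large. For $N\in(X,2X]$, consider the primes $\delta X<p\le N$. They are odd and satisfy $p\ge\max_in_i$ and $p^2>N$. Write $N=Jp+r$ with $0\le r<p$, so that $1\le J\le2/\delta$. Call $p$ *bad for $N$* if $r=0$ or $v_p(w_r)>\delta X/2$, and *good* otherwise.

*A good prime contributes almost fully.* In $S_{2,N}=\sum_hw_hw_{N-h}$, the terms $h=Jp$ and $h=r$ add up to $2w_{Jp}w_r$. By (6), this number has exponent

$$-(m-1)J(p-1)+v_p(w_r).$$

In any other term, at most one index is a multiple of $p$, since $p\nmid N$, and that index is at most $(J-1)p$. By (6), the term has exponent at least

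$$-(m-1)(J-1)(p-1)-J.$$

For large $X$ we have $v_p(w_r)+J<p-1$. The first exponent is then strictly smaller than the second, and so it equals $v_p(S_{2,N})$. As $v_p(N!/N^N)=J$, we obtain

$$v_p(\operatorname{den}R_{2,N})=(m-1)J(p-1)-J-v_p(w_r)\ge(m-1)\big(p\lfloor N/p\rfloor-\delta X\big).\tag{9}$$

*Bad primes are rare.* Let $\beta(N)$ be the sum of $\log p$ over the primes that are bad for $N$. Those dividing $N$ contribute at most $\log N$.

For the others, fix $r$ with $1\le r\le2X$. By (7), the sum of $\log p$ over all $p>r$ with $v_p(w_r)>\delta X/2$ is at most

$$\frac{2\log B_r}{\delta X}=O(\log X).$$

A pair $(r,p)$ with $p>\delta X$ arises from at most $1+1/\delta$ values of $N$. Summing over $r$ gives $\sum_{X<N\le2X}\beta(N)=O(X\log X)$. Hence $\beta(N)\le\delta X$ for all but $O(\log X)$ values of $N$.

*Summation.* For such $N$, multiply (9) by $\log p$ and sum over the good primes. Since $p\lfloor N/p\rfloor\le N$,

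$$\frac{\ell(R_{2,N})}{m-1}\ge\sum_{p\le N}p\lfloor N/p\rfloor\log p-N\sum_{p\le\delta X}\log p-N\beta(N)-\delta X\sum_{p\le N}\log p.$$

By (1) and Lemma 2, the right side is at least $(\pi^2/12-3\delta-o(1))N^2$. Choosing $\delta\le\varepsilon/4$ completes the proof. ∎

### 3.3 ANY NUMBER OF CLASSES

For $K\ge3$, the number $R_{K-1,r}$ in Lemma 3 can itself have quadratic length. Its numerator is then large enough to cancel any one prime completely. However, the same numerator meets a different prime for each value of $N$, and it cannot cancel many of them.

**Theorem 4.** *For each $0<\varepsilon\le1/4$ there is an $X_0$ with the following property. Let $X\ge X_0$ be an integer, let $m\ge2$, and let $K$ and all $n_i$ lie between $2$ and $X/2$. Then all but at most $5\varepsilon^2X$ integers $N\in(X,2X]$ satisfy*

$$\ell(R_{K,N})\ge\frac{\varepsilon}{2}(m-1)X^2.$$

*Proof.* Put $Y=\varepsilon X$. For $1\le r\le Y$, the number $A_r=r^rQ_r^{m-1}R_{K-1,r}$ is a positive integer by Theorem 1. Counting data matrices gives $R_{K-1,r}\le X^{(m+1)r}$. Since $m+2\le4(m-1)$ and $\pi^2/12<1$, for large $X$ we have

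$$\log A_r\le(m-1)\big(\log Q_{\lfloor Y\rfloor}+4Y\log X\big)\le(m-1)Y^2.\tag{10}$$

For $N\in(X,2X]$, let $\mathcal P_N$ be the set of primes in $[N-Y,N)$. Lemma 3 applies to each of them. Also $v_p(R_{K-1,N-p})=v_p(A_{N-p})$, because $p>N-p$. Therefore

$$\ell(R_{K,N})\ge(m-1)\sum_{p\in\mathcal P_N}(p-2)\log p-\lambda(N),\qquad \lambda(N)=\sum_{p\in\mathcal P_N}v_p(A_{N-p})\log p.$$

Every $p\in\mathcal P_N$ exceeds $3X/4$. By (1), $\sum_{p\in\mathcal P_N}\log p=\varepsilon X+o(X)$ uniformly in $N$. So the first term is at least $0.7\,\varepsilon(m-1)X^2$ for large $X$.

For fixed $r=N-p$, different values of $N$ give different primes. By (10),

$$\sum_{X<N\le2X}\lambda(N)\le\sum_{1\le r\le Y}\ \sum_pv_p(A_r)\log p=\sum_{1\le r\le Y}\log A_r\le(m-1)\varepsilon^3X^3.$$

Thus at most $5\varepsilon^2X$ values of $N$ have $\lambda(N)>0.2\,\varepsilon(m-1)X^2$. The remaining values satisfy the stated bound. ∎

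The recursion of Kontkanen et al. (2003) works with tables of regrets for all sample sizes up to $N$. For a whole table, the exceptions do not matter.

**Corollary 1.** *If $N$ exceeds an absolute constant, $m\ge2$, and $K$ and all $n_i$ lie between $2$ and $N/5$, then*

$$\sum_{h=1}^N\ell(R_{K,h})\ge\frac{(m-1)N^3}{100}.$$

*Proof.* Apply Theorem 4 with $X=\lfloor N/2\rfloor$ and $\varepsilon=1/4$. At least $11X/16$ entries have $\ell\ge(m-1)X^2/8$, and $11/1024>1/100$. ∎

### 3.4 NESTED MODEL CLASSES

The factorization (5) can be iterated. Take a rooted forest whose nodes are variables with at least two values, and let each variable have all its ancestors as parents. We call the resulting model class *nested*. A node with a single child can be merged with that child into one variable without changing the class. We therefore assume that every internal node has at least two children.

The regret of a forest is the product of the regrets of its trees. A one-node tree has regret $C_n(N)$. Suppose a tree $\mathcal T$ has a $K$-valued root and subtrees $\mathcal T_1,\dots,\mathcal T_m$. Each subtree has separate parameters for each value of the root, so the regret $R^{\mathcal T}(N)$ is given by (5) with

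$$w_h=\frac{h^h}{h!}\prod_{i=1}^mR^{\mathcal T_i}(h).$$

**Theorem 5.** *Fix a nested model class with regret $R(N)$. If all its trees are single nodes, then $\ell(R(N))=O(N\log N)$. Otherwise $\ell(R(N))=O(N^2)$, and there is a constant $c$, depending only on the class, such that the following holds. For each $0<\varepsilon\le1/4$ and all large $X$, all but at most $c\varepsilon^2X$ integers $N\in(X,2X]$ satisfy $\ell(R(N))\ge\varepsilon X^2/7$.*

*Proof.* The first claim follows from (2). Let $\mathcal T$ be a tree with $L$ leaves, and let $p$ exceed the cardinalities of all variables. We prove by induction on the tree that

1. $h^hQ_h^{L-1}R^{\mathcal T}(h)$ is an integer for every $h$;
2. $v_p(R^{\mathcal T}(p))=-L(p-1)$;
3. $v_p(R^{\mathcal T}(h))\ge-(L-1)(p-1)$ for $p<h<2p$.

For a single node, these follow from (2) and Lemma 1. Suppose the root has $m\ge2$ subtrees. By induction, $h!\,h^{h(m-1)}Q_h^{L-m}w_h$ is an integer, and hence so is $h!\,Q_h^{L-1}w_h$. Claim 1 follows as in Theorem 1. This argument also works for a root with $K=1$.

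The induction hypothesis further gives

- $v_p(w_h)\ge0$ for $h<p$;
- $v_p(w_p)=-(L-1)(p-1)$, which is negative;
- $v_p(w_h)\ge-1-(L-m)(p-1)$ for $p<h<2p$.

Thus $v_p(S_{K,p})=v_p(Kw_p)$, and multiplying by $p!/p^p$ proves claim 2. For $0<r<p$, separating the terms with some $h_k=p$ as in Lemma 3 gives

$$R^{\mathcal T}(p+r)=U\,R^-(r)+E,\qquad v_p(U)=1-(L-1)(p-1),\quad v_p(E)\ge-(L-m)(p-1).\tag{11}$$

Here $R^-$ is the regret of $\mathcal T$ with $K$ replaced by $K-1$. Claim 1 gives $v_p(R^-(r))\ge0$, so claim 3 follows.

Claim 1 and Lemma 2 give the upper bound $O(N^2)$. For the lower bound, use the sets $\mathcal P_N$ from the proof of Theorem 4. Call $p\in\mathcal P_N$ bad if $v_p(R^-(N-p))>X/4$ for some tree of the forest with more than one node.

By claim 1, for $r\le\varepsilon X$ the numerator of $R^-(r)$ has logarithm $O(\varepsilon^2X^2)$. The sum of $\log p$ over all bad pairs $(N,p)$ is therefore $O(\varepsilon^3X^2)$, with a constant depending only on the class. So for all but $O(\varepsilon^2X)$ values of $N$, the bad primes have $\sum\log p\le\varepsilon X/4$. By (1), the other primes in $\mathcal P_N$ then have $\sum\log p\ge\varepsilon X/2$.

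At each of these other primes, the first summand in (11) has the strictly smaller exponent, since $p>3X/4$. That exponent is at most $2-p+X/4\le-X/3$. This holds for every tree with more than one node, so the product of their regrets has $\ell\ge\varepsilon X^2/6$. By (2), the one-node trees can lower this by only $O(X\log X)$. ∎

## 4 THE COST OF EXACT COMPUTATION

We now return to Naive Bayes and compare the lower bounds with algorithms.

### 4.1 BIT OPERATIONS

Let $\tilde O$ hide powers of $\log(mN)$. Multiplication, division and greatest common divisors of integers take nearly linear time. So does multiplication of integer polynomials, measured by the degree times the coefficient length (von zur Gathen & Gerhard, 2013).

Carrying out a quadratic recursion on exact fractions gives the bound $\tilde O(mN^4)$. Standard fast arithmetic improves this, and Section 3 shows that the improvement is optimal.

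**Theorem 6.** *Let $m\ge2$, let $K$ and all $n_i$ lie between $2$ and $N/5$, and let $N$ be large. Suppose that answers are to be written as quotients of binary integers.*

*(a) Computing $R_{2,N}$ requires $\Omega(mN^2)$ bit operations, and $\tilde O(mN^2)$ suffice.*

*(b) Computing the table $R_{K,1},\dots,R_{K,N}$ requires $\Omega(mN^3)$ bit operations, and $\tilde O(mN^3)$ suffice.*

*Proof.* The lower bounds follow from Theorem 2 and Corollary 1.

For the upper bounds, we first compute the weights. By (4), the pair consisting of $u_k$ and the partial sum is updated by a $2\times2$ matrix whose rational entries have $O(\log N)$ bits. Clear the denominators and multiply these matrices in a balanced tree. This is binary splitting (Haible & Papanikolaou, 1998), and it gives $C_{n_i}(h)$ in time $\tilde O(N)$. All of $w_0,\dots,w_N$ are thus found in time $\tilde O(mN^2)$, each as a fraction with $O(mN\log N)$ bits.

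For (a), add the $N+1$ fractions $w_hw_{N-h}$ in a balanced tree without reducing them. Each level holds $O(mN^2\log N)$ bits in total. Multiply by $N!/N^N$ and reduce once at the end.

For (b), let $\Delta=N!\,Q_N^{m-1}$ and $F_k(z)=\Delta\sum_{h\le N}S_{k,h}z^h$ for $1\le k\le K$. By Theorem 1 and Lemma 2, $F_k$ has integer coefficients. They have $O(mN^2)$ bits, since $S_{k,h}\le e^NN^{(m+1)N}$. Moreover,

$$F_{k+k'}=F_kF_{k'}/\Delta\pmod{z^{N+1}}.$$

The doubling scheme of Kontkanen et al. (2003) reaches $F_K$ with $O(\log K)$ such products, each costing $\tilde O(mN^3)$. Rescaling and reducing the $N$ coefficients fits within the same bound. ∎

The lower bound in (a) also applies to the NML probability of any data set. Indeed, $R$ is the maximized likelihood divided by $P_{NML}$, and the maximized likelihood is a fraction with only $O(mN\log N)$ bits.

### 4.2 UNIT-COST ARITHMETIC

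The denominator also limits methods that never write out the digits.

A *recurrence program* starts from the number 1. In each step it adds or subtracts two earlier values, or multiplies an earlier value by a rational constant whose denominator is at most $N^c$. Each step has unit cost, and the program may depend arbitrarily on $N$ and on the model class. By (4), the one-dimensional regret has such a program with $O(N)$ steps and $c=2$.

A *formula* is an expression tree with the operations $+,-,\times,\div$. Its leaves are rationals whose numerators and denominators are at most $N^{cN}$ in absolute value. For $c\ge2$ and $h,n\le N$, the permitted leaves include $h!$, $h^h$ and $C_n(h)$.

**Corollary 2.** *Fix $c\ge2$, and let $m\ge2$ and $2\le n_i\le N/2$.*

*(a) A recurrence program for $R_{2,N}$ needs $\Omega(mN^2/\log N)$ steps, and $O(mN^2)$ suffice.*

*(b) A formula for $R_{2,N}$ needs $\Omega(mN/\log N)$ leaves, and formula (5) has $O(mN)$.*

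*Proof.* (a) By induction, the denominator of each value divides the product of the denominators of all constants used so far. After $t$ steps we therefore have $\ell\le ct\log N$, and Theorem 2 gives the lower bound. Conversely, (4) multiplies any earlier value by $C_{n_i}(h)$ in $O(N)$ steps. Multiplication by $h^h/h!$ or $N!/N^N$ also takes $O(N)$ steps. Each of the $N+1$ terms in (5) thus costs $O(mN)$.

(b) For a reduced fraction $a/b$, let $H(a/b)=\log\max\{|a|,|b|\}$. Applying any of the four operations to $x$ and $y$ gives a number with $H\le H(x)+H(y)+\log2$. A formula with $t$ leaves therefore has $\ell\le t(cN\log N+1)$. Apply Theorem 2. ∎

For two classes, then, the formula of Kontkanen et al. (2003) cannot be shortened by more than a logarithmic factor.

Unrestricted arithmetic programs can create long numbers quickly by repeated squaring, so for them our result is conditional. Shub and Smale (1995) call the factorials *ultimately easy* if some nonzero multiple of $M!$ can be computed from 1 with $(\log M)^{O(1)}$ additions, subtractions and multiplications. Their hypothesis that this is impossible remains unproved.

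**Corollary 3.** *Take two classes and two binary attributes. If for every $N$ the number $R_{2,N}$ can be computed from 1 with $(\log N)^{O(1)}$ operations $+,-,\times,\div$, then the factorials are ultimately easy.*

*Proof.* Keep numerators and denominators separately, without reducing them. This replaces each operation by at most four division-free ones, and it produces a nonzero multiple $D_N$ of $\operatorname{den}R_{2,N}$. By (8), for $N\ge13$ every prime in $[5N/6,N)$ divides $D_N$.

Put $N_0=M+1$ and $N_{t+1}=\lceil5N_t/6\rceil$, stopping when $N_t\le12$. Multiply together the $O(\log M)$ numbers $D_{N_t}$ with $N_t\ge13$ and the number $2\cdot3\cdot5\cdot7\cdot11$. The product is divisible by every prime up to $M$. Since $v_p(M!)<M$, squaring it $\lceil\log_2M\rceil$ times gives a nonzero multiple of $M!$. ∎

## 5 CONCLUSION AND FUTURE WORK

We have shown that the exact Naive Bayes regret is a much longer number than the one-dimensional regret. For two classes and at least two attributes, its length is quadratic for every large sample size, and we found the leading constant outside a sparse set of exceptions. For more classes, and for every nested class other than a product of independent multinomials, the quadratic order holds for most sample sizes. These bounds determine, up to logarithmic factors, the bit complexity of one two-class regret and of the regret table for any number of classes in the range of Theorem 6.

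Three questions remain open. First, for $K\ge3$ we have not proved the quadratic bound for every $N$, nor the constant $\pi^2/12$. Second, for $K\ge3$ the worst-case cost of a single exact value is only known to lie between $\Omega(mN^2)$ and $\tilde O(mN^3)$. Third, for networks that are not nested, such as a chain of four variables, we have no factorization like (11), and another argument is needed.

## References

Haible, B., & Papanikolaou, T. (1998). Fast multiprecision evaluation of series of rational numbers. In *Algorithmic Number Theory (ANTS-III)* (pp. 338–350). Springer.

Hardy, G. H., & Wright, E. M. (2008). *An introduction to the theory of numbers* (6th ed.). Oxford University Press.

Knuth, D. E., & Pittel, B. (1989). A recurrence related to trees. *Proceedings of the American Mathematical Society*, *105*(2), 335–349.

Koivisto, M. (2004). *Sum-product algorithms for the analysis of genetic risks.* Ph.D. thesis, University of Helsinki.

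Koivisto, M. (2006). Parent assignment is hard for the MDL, AIC, and NML costs. In *Proceedings of the 19th Annual Conference on Learning Theory* (pp. 289–303). Springer.

Kontkanen, P., Buntine, W., Myllymäki, P., Rissanen, J., & Tirri, H. (2003). Efficient computation of stochastic complexity. In *Proceedings of the Ninth International Workshop on Artificial Intelligence and Statistics*.

Kontkanen, P., & Myllymäki, P. (2005). A fast normalized maximum likelihood algorithm for multinomial data. In *Proceedings of the 19th International Joint Conference on Artificial Intelligence*.

Kontkanen, P., & Myllymäki, P. (2007). A linear-time algorithm for computing the multinomial stochastic complexity. *Information Processing Letters*, *103*(6), 227–233.

Kontkanen, P., Myllymäki, P., Buntine, W., Rissanen, J., & Tirri, H. (2005). An MDL framework for data clustering. In P. Grünwald, I. J. Myung, & M. Pitt (Eds.), *Advances in minimum description length: Theory and applications*. MIT Press.

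Mononen, T., & Myllymäki, P. (2007). Fast NML computation for Naive Bayes models. In *Proceedings of the 10th International Conference on Discovery Science*. Springer.

Mononen, T., & Myllymäki, P. (2008). Computing the multinomial stochastic complexity in sub-linear time. In *Proceedings of the 4th European Workshop on Probabilistic Graphical Models*.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, *42*(1), 40–47.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, *23*, 3–17.

Shub, M., & Smale, S. (1995). On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Mathematical Journal*, *81*(1), 47–54.

Theisinger, L. (1915). Bemerkung über die harmonische Reihe. *Monatshefte für Mathematik und Physik*, *26*, 132–134.

von zur Gathen, J., & Gerhard, J. (2013). *Modern computer algebra* (3rd ed.). Cambridge University Press.
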